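# A sharp dimension threshold for mixtures of shifted inverse stereographic normal distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of shifted inverse stereographic normal distributions have been proposed as a tractable substitute for the wrapped normal and von Mises distributions. We determine how many components this substitution costs. Consider $n$ independent wrapped normal angles of variance $\sigma^2\to0$ and a fixed total variation error in $]0,1[$. One component suffices if $n\sigma^4\to0$. If $n\sigma^4\to\infty$, the least number of components is $\exp((1+o(1))n\sigma^2/6)$. For von Mises angles of concentration $\sigma^{-2}$ the constant is $1/4$. In the second regime, mixtures of $\exp(o(n\sigma^2))$ components have, to first order, no better typical log-likelihood than a single component, provided that $\log n=o(\sigma^{-2})$. The same threshold holds for correlated wrapped normal distributions of bounded condition number. For the uniform distribution we show that requiring unimodal components raises the growth rate of their number from about $1.20^n$ to about $1.50^n$.

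## 1 Introduction

The conformation of a molecule with many torsion angles is a point of the hypertorus $\mathbb T_n$, which we identify with $[-\pi,\pi[^n$. Density models on this space have to remain both cheap and accurate as $n$ grows.

Selvitella (2019) studied the inverse stereographic image of a normal distribution and related it asymptotically to the von Mises and wrapped normal distributions. The paper *Shifted inverse stereographic normal distributions as a flexible distribution family on the hypertorus*, cited below as [S], adds a shift. Its *shifted inverse stereographic normal density* (SISND) $f_{\Sigma,\mu}$ is the density of

$$\mu+(2\arctan X_1,\dots,2\arctan X_n) \bmod 2\pi,\qquad X\sim\mathcal N(0,\Sigma).$$

By Theorem 1 of [S], it is unimodal exactly when $\lambda_{\max}(\Sigma)\le 1/2$. That paper fits mixtures of unimodal components to protein data. It points out that the truncated wrapped normal density has exponentially many terms, and that a SISND with small eigenvalues resembles a wrapped normal distribution. It gives no bound on the number of components that a target requires.

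The closest general results come from two areas. Ma, Wu & Yang (2024) determine the order of Gaussian location mixture needed for a given accuracy on the line, with a common variance for all components. In high dimension, Wyner (1975) and Han & Verdú (1993) relate the size of an approximating mixture of product distributions to a mutual information. Neither setting allows each component its own covariance matrix and its own chart, as a SISND does.

In this work we show that the resemblance to the wrapped normal distribution breaks down at $n\asymp\sigma^{-4}$, and we find the exact exponent of the number of components beyond that point. For example, let $\sigma^2=n^{-1/4}$. A single term of the wrapped normal series then carries almost all of the mass, whereas a SISND mixture needs $\exp((1+o(1))n^{3/4}/6)$ components. We are not aware of earlier lower bounds for this family.

Our upper bounds use the soft covering method of Wyner (1975), in the form of Hayashi (2006) and Cuff (2013). Our lower bounds use a test function, in the spirit of the dual formula for rate distortion functions (Csiszár (1974)). The main new step is an asymptotically optimal test function that works for all Möbius images of a normal distribution at once (Lemma 3).

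Section 2 states the main theorems. Section 3 treats the uniform distribution, and section 4 lists what remains open. The proofs are in the appendices.

## 2 Methods

### 2.1 Components and targets

**Definition 1 (Number of components).** *For a density $P$ on $\mathbb T_n$ and $\varepsilon\in\,]0,1[$, let $N_\varepsilon(P)$ be the least $m$ such that some mixture of $m$ SISND is within total variation distance $\varepsilon$ of $P$. Let $N^{u}_\varepsilon(P)\ge N_\varepsilon(P)$ be the same number when every component satisfies $\lambda_{\max}(\Sigma)\le1/2$.*

Our lower bounds hold for a larger class of components. Let $Z$ be standard normal and let $G=PSL_2(\mathbb R)$ act on $\mathbb R\cup\{\infty\}$.

**Definition 2 (Möbius normal components).** *A law on the circle is Möbius normal if it is the law of $2\arctan M(Z)$ for some $M\in G$. A density on $\mathbb T_n$ is autoregressive Möbius normal (AMN) if, for each $i$, the conditional law of $\alpha_i$ given $\alpha_1,\dots,\alpha_{i-1}$ is Möbius normal.*

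Gaussian conditionals are Gaussian, and a rotation of $\alpha$ is a Möbius map of $\tan(\alpha/2)$. Hence every SISND is AMN, and this remains true if $X$ has a nonzero mean.

Throughout, $p_\sigma$ is one of two densities on the circle, each with a constant $\Delta$:

- the centered wrapped normal density of variance $\sigma^2$, with $\Delta=2$;
- the centered von Mises density of concentration $\kappa=\sigma^{-2}$, with $\Delta=3$.

All limits are taken as $n\to\infty$, with $\sigma=\sigma_n$ and $\varepsilon\in\,]0,1[$ fixed.

### 2.2 The threshold

**Theorem 1.** *Let $\sigma\to0$ and $P=p_\sigma^{\otimes n}$.*

*(a) If $n\sigma^4\to0$, then $N^u_\varepsilon(P)=1$ for large $n$.*

*(b) If $n\sigma^4\to\infty$, then*
$$\log N_\varepsilon(P)\sim\log N^u_\varepsilon(P)\sim\frac{\Delta}{12}\,n\sigma^2 .$$
*The upper bound is attained with diagonal covariance matrices. The lower bound holds for all AMN components.*

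*Proof.* See Appendix C.1. □

In case (b) we have $n\sigma^2\gg\sqrt n$. The number of components therefore passes from $1$ to more than $e^{\sqrt n}$ as $n\sigma^4$ passes from $0$ to $\infty$.

### 2.3 Small mixtures do not improve on one component

**Theorem 2.** *Let $\sigma\to0$, $n\sigma^4\to\infty$ and $\alpha\sim P=p_\sigma^{\otimes n}$. Let $q$ be a mixture of $m$ AMN components with $\log m=o(n\sigma^2)$. For every $\delta>0$, with probability tending to one,*
$$\log\frac{P(\alpha)}{q(\alpha)}\ \ge\ (1-\delta)\frac{\Delta^2}{48}\,n\sigma^4 .$$
*If also $\log n=o(\sigma^{-2})$, there is a single unimodal SISND $f$ such that $(n\sigma^4)^{-1}\log(P/f)(\alpha)\to\Delta^2/48$ in probability.*

*Proof.* See Appendix C.2. □

The negative part of $\log(P/q)$ has mean at most $1$, so the first statement gives $D_{KL}(P\|q)\ge(1-o(1))\Delta^2n\sigma^4/48$. The second statement concerns typical samples only. Indeed $D_{KL}(P\|f)=\infty$, because $\tan^2(\alpha_1/2)$ is not integrable under $P$.

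### 2.4 Correlated targets

**Theorem 3.** *Fix $K\ge1$ and let $\sigma\to0$. Let $P$ be the wrapping of $\mathcal N(0,S)$, where all eigenvalues of $S$ lie in $[\sigma^2/K,\sigma^2]$.*

*(a) If $n\sigma^4\to0$, then $N^u_\varepsilon(P)=1$ for large $n$.*

*(b) If $n\sigma^4\to\infty$, then $\log N_\varepsilon(P)\ge(1-o(1))\,n(\det S)^{1/n}/6$. This also holds for AMN components.*

*Proof.* See Appendix C.3. □

## 3 Example: the cost of unimodal components

The training procedure of [S] keeps every component unimodal. By Theorem 1 this restriction does not change the exponent for concentrated independent angles. For diffuse angles it does. Put

$$D(s)=\tfrac12\log\frac{\pi}{2e}-\log s+\mathbb E\log(1+s^2Z^2).$$

**Theorem 4.** *For the uniform density $P$ on $\mathbb T_n$,*
$$\frac1n\log N_\varepsilon(P)\to\min_{s>0}D(s),\qquad \frac1n\log N^u_\varepsilon(P)\to D(2^{-1/2})>\min_{s>0}D(s).$$

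*Proof.* See Appendix C.4. □

Numerically the two limits are about $0.183$ and $0.403$, which gives growth rates of about $1.20^n$ and $1.50^n$.

The baseline model of [S], a mixture of independent von Mises distributions, represents both the uniform and the von Mises target with one component. SISND mixtures can thus be exponentially less economical than that baseline.

## 4 Conclusion

For concentrated independent wrapped normal or von Mises angles, we found the threshold at which a single SISND fails and the exact exponent beyond it.

The AMN class is preserved by autoregressive flows that use one fixed coordinate order and Möbius transformers. Such flows therefore cannot remove the lower bounds when a SISND mixture serves as their prior, a use suggested in [S]. The splines and convex combinations of Möbius maps of Rezende et al. (2020) are not covered.

We have not treated the window $n\sigma^4\asymp1$, and we do not claim that Theorem 3(b) is sharp for general correlations. The results are asymptotic and give no numerical bound for the experiments of [S] in 6 and 18 dimensions.

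## Appendix A Notation

We write $\varphi$ for the standard normal density, $\nu(y)=1/(\pi(1+y^2))$ for the Cauchy density, $h$ for differential entropy, and $d_H^2(p,q)=1-\int\sqrt{pq}$. The univariate centered SISND with $\Sigma=s^2$ is $f_s$. Positive constants $c,C$ may change from line to line. They may depend on fixed test functions, but never on $n$, $\sigma$ or the components.

The Hermite polynomials $H_k$ include $H_2=y^2-1$ and $H_4=y^4-6y^2+3$, with $\mathbb EH_4(Z)^2=24$. By the heat equation,

$$\mathbb E[u(Z)H_{2k}(Z)]=2^k\,\partial_v^k\,\mathbb Eu(\sqrt vZ)\big|_{v=1}.\tag{1}$$

In particular $\mathbb E[H_2(Z)\log|Z|]=1$ and $\mathbb E[H_4(Z)\log|Z|]=-2$.

**The chart.** Put
$$\gamma=\frac{\Delta\sigma^2}{24},\qquad \tilde\sigma=\sigma\Big(1+\frac{\Delta-1}4\sigma^2\Big),\qquad y=\frac2{\tilde\sigma}\tan\frac\alpha2 .$$
Let $p$ be the density of $y$ under $p_\sigma$. In this chart $f_{\tilde\sigma/2}$ becomes $\varphi$. The Möbius normal laws become the densities $q_M$ of $M(Z)$, a family that does not depend on $\sigma$.

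**Coordinates on $G$.** Near the identity we use $\theta=(a,\eta,b)$, defined by
$$M_\theta^{-1}(y)=z=\frac{y-a}{e^\eta+b(y-a)}.$$
The affine maps are those with $b=0$. The log density ratio and its linear part in $\theta$ are
$$\ell_\theta(y):=\log\frac{q_\theta(y)}{\varphi(y)}=\frac{y^2-z^2}2+\log\frac{dz}{dy},\qquad \dot\ell_\theta(y)=ay+\eta H_2(y)+b(y^3-2y).\tag{2}$$

**The overlap inequality.** The total variation distance is $1-\int\min(P,q)$. For a mixture $q=\sum_{j\le m}w_jQ_j$, a set $A$ and $0<t<1$,

$$\int_A\min(P,q)\le\int_AP^tq^{1-t}\le m^t\max_j\int_AP^tQ_j^{1-t}.\tag{3}$$

This follows from $q^{1-t}\le\sum_j w_j^{1-t}Q_j^{1-t}$ and $\sum_j w_j^{1-t}\le m^t$.

## Appendix B Lemmas

**Lemma 1.** *As $\sigma\to0$:*

*(a) $p(y)(1+y^2)\le C$, $\ d_H^2(p,\varphi)=O(\sigma^4)$, $\ h(p)=h(\varphi)+O(\sigma^4)$ and $\int p(\log p)^2=O(1)$.*

*(b) If $u$ is fixed and $|u(y)|\le C(1+|\log|y||)$, then $\int u^2p=O(1)$ and*
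$$\int up=\mathbb Eu(Z)+\gamma\,\mathbb E[u(Z)H_4(Z)]+O(\sigma^4).$$

*(c) Under $p$, the variable $\mathbf 1_{\{|y|\le1/\sigma\}}\log(p/\varphi)$ has mean $12\gamma^2+O(\sigma^6)$ and second moment $O(\sigma^4)$.*

*Proof.* On $[-\pi,\pi]$ both targets satisfy
$$e^{-C/\sigma^2}\le p_\sigma(\alpha)\le C\sigma^{-1}e^{-c\alpha^2/\sigma^2}.\tag{4}$$
With $x=\tilde\sigma y/2$ we have $p(y)=p_\sigma(\alpha)\tilde\sigma/(1+x^2)$. Together with (4), this gives the first bound in (a).

Let $I=\{|y|\le\sigma^{-1/4}\}$. Outside $I$, the density $p_\sigma$ is $O(\sigma^k)$ for every $k$. There $|\log p|$ and $|\log|y||$ are at most $C\sigma^{-2}+C\log(1+x^2)$, which is square integrable in $\alpha$. The Gaussian tail is equally small. Hence the complement of $I$ contributes $O(\sigma^k)$ to every integral in the statement.

On $I$ the nonzero windings of the wrapped normal density are negligible. Insert
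$$\alpha^2=4x^2-\tfrac83x^4+O(x^6),\qquad 1-\cos\alpha=2x^2-2x^4+O(x^6),$$
and $I_0(\kappa)=e^\kappa(2\pi\kappa)^{-1/2}(1+\frac1{8\kappa}+O(\kappa^{-2}))$. For both targets this yields $\log(p/\varphi)=\gamma H_4+O(\sigma^4(1+y^6))$. Therefore
$$r:=p/\varphi-1=\gamma H_4+O(\sigma^4(1+y^8))\quad\text{on }I,$$
and $r=O(\sigma)$ there.

Integrating this expansion gives (b), the Hellinger bound and the second moments. The mean in (c) follows from $(1+r)\log(1+r)=r+r^2/2+O(|r|^3)$, since $\int_Ir\varphi$ is negligible. The entropy estimate follows from this mean and from $\mathbb E[Z^2H_4(Z)]=0$. □

Call $g$ *admissible* if $g(y)-\log(1+y^2)$ is bounded. For such $g$ put
$$F_g(M)=\int q_M(\log q_M+g).$$

**Lemma 2.** *Let $g$ be admissible. Then $F_g(M)\to\infty$ as $M$ leaves every compact subset of $G$. Uniformly in $M\in G$ and $0\le t\le1/16$,*
$$\int q_M\,e^{-t(\log q_M+g)}\le e^{-tF_g(M)+Ct^2}.$$
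*If $g+\log\nu$ is smooth on the projective line, then $F_g$ is smooth.*

*Proof.* The map $\zeta(y)=(1+iy)/(1-iy)$ sends $\nu$ to the uniform law on the unit circle. It turns $M$ into a disc automorphism whose derivative has modulus $(1-|\omega|^2)/|1-\bar\omega\zeta|^2$, for some $|\omega|<1$. The map $M$ leaves every compact set exactly when $|\omega|\to1$. At the point $M(Z)$,

$$\log q_M+g=-\log(1-|\omega|^2)+\Big[\log\frac{\varphi}{\nu}(Z)+2\log|1-\bar\omega\zeta(Z)|+(g+\log\nu)(M(Z))\Big].$$

Call the bracket $Y$. Since $\zeta(Z)$ has a bounded density, $\mathbb E|1-\bar\omega\zeta(Z)|^{-1/2}\le C$ uniformly in $\omega$. The Cauchy–Schwarz inequality then gives $\mathbb Ee^{|Y|/8}\le C$.

Hence $F_g(M)=-\log(1-|\omega|^2)+O(1)$, and $\mathbb Ee^{-t(Y-\mathbb EY)}\le1+Ct^2$ for $t\le1/16$. Smoothness follows by differentiating the display under the expectation. □

**Lemma 3 (Test function).** *For every $\delta>0$ there is an admissible $g$ with*
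$$\mathbb Eg(Z)=h(\varphi),\qquad \mathbb E[g(Z)H_4(Z)]\le-2+\delta,\qquad F_g\ge0\ \text{ on }G.$$

*Proof.* **Step 1: affine maps.** Let $U_v(y)=\mathbb E\log|y-\sqrt vZ|$. For $\tau>0$ put
$$g_0=U_\tau+U_{1/\tau}+\text{const},$$
with the constant chosen so that $\mathbb Eg_0(Z)=h(\varphi)$. In the variable $2\arctan y$, the function $U_v(y)-\frac12\log(1+y^2)$ is, up to a constant, the convolution of $\log|\sin(\cdot/2)|$ with a smooth density. By Lemma 2, $F_0:=F_{g_0}$ is smooth and tends to infinity at infinity.

By (1),
$$\mathbb E[g_0H_4]=-2(1+\tau)^{-2}-2(1+1/\tau)^{-2}.$$
Fix $\tau$ so small that this is at most $-2+\delta/2$.

On affine maps,
$$F_0(a,\eta,0)=\frac12\log\frac{2\cosh2\eta+\tau+1/\tau}{2+\tau+1/\tau}+\sum_{v\in\{\tau,1/\tau\}}\Big[U_1\Big(\frac a{\sqrt{e^{2\eta}+v}}\Big)-U_1(0)\Big].$$
Shifting a standard normal variable makes its modulus stochastically larger, so $U_1(a)>U_1(0)$ for $a\ne0$. Also $U_1''(0)=1$ by (1). Thus $F_0$ is positive on all affine maps other than the identity, and its Hessian in $(a,\eta)$ at $0$ is positive definite.

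Since $g_0$ is even, $F_0(a,\eta,b)=F_0(-a,\eta,-b)$, so the full gradient vanishes at $0$. Taylor's formula gives a ball $B=\{|\theta|<r_0\}$ with $r_0\le1$, and a number $\epsilon_0>0$, such that on $B$

$$F_0\ge-C|\theta|^2,\qquad\text{and}\qquad F_0\ge c|\theta|^2\ \text{ if }|b|\le\epsilon_0|\theta|.\tag{5}$$

**Step 2: a correction in the far tail.** Fix an even $\chi\in C_c^\infty$ with $\mathbb E\chi(Z)=0$ and $\mathbb E[\chi H_2]=1$. By (2), after shrinking $B$, we have $\int\chi q_\theta=\eta+O(|\theta|^2)$ on $B$.

For large $L$ let $J=\{L\le|y|\le2L\}$, and let $\langle\cdot\rangle$ denote the Lebesgue average over $J$. Constants below do not depend on $L$. Define the bounded function $u_L$ and its mean $T_L$ by
$$u_L=L^{-5}\Big(\frac{\mathbf 1_J}{2L\varphi}-1-\langle H_2\rangle\chi\Big),\qquad T_L(M)=\int u_Lq_M .$$
Then $\mathbb Eu_L(Z)=0$, $\mathbb E[u_LH_4]=O(1/L)$, and $T_L\ge-CL^{-3}$ on $G$. We take $g=g_0+u_L$. It remains to show that $F_0+T_L\ge0$ for large $L$.

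**Step 3: the ball $B$.** Since $\langle\dot\ell_\theta\rangle=\eta\langle H_2\rangle$,
$$L^5T_L=\langle e^{\ell_\theta}-1-\dot\ell_\theta\rangle+O(L^2|\theta|^2).\tag{6}$$
For $y\in J$ and $|\theta|\le1/(20L)$, the denominator of $z$ lies in $[1/2,2]$. So $z$ and its first two derivatives in $\theta$ are $O(L)$, $O(L^2)$ and $O(L^3)$ respectively. Hence
$$|\ell_\theta-\dot\ell_\theta|\le CL^4|\theta|^2.\tag{7}$$

For these $\theta$, (6), (7) and $e^\ell-1\ge\ell$ give $T_L\ge-C|\theta|^2/L$. For the other $\theta\in B$ the same bound follows from $T_L\ge-CL^{-3}$. By (5), this settles the case $|b|\le\epsilon_0|\theta|$.

Now let $|b|>\epsilon_0|\theta|$, and let $J^+$ be the half of $J$ on which $by>0$. Choose $c_1\le1/20$ small in terms of $\epsilon_0$. There are two cases.

- Suppose $|\theta|\le c_1/L$. By (2) and (7), $\ell_\theta\ge\epsilon_0L^3|\theta|/2$ on $J^+$ for large $L$. We have $e^\ell-1-\ell\ge\ell^2/2$ on $J^+$, and $e^\ell-1-\ell\ge0$ elsewhere. So (6) and (7) give $T_L\ge(\epsilon_0^2L/16-C/L)|\theta|^2$.

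- Suppose $|\theta|>c_1/L$. On $J^+$, for large $L$,
$$e^\eta+b(y-a)\ge1+|b|(L-1-1/\epsilon_0)\ge1+\epsilon_0c_1/2 .$$
Hence $z^2\le(1-c)y^2$. Also $dz/dy\ge cL^{-2}$, so $\ell_\theta\ge cL^2-C\log L$ on $J^+$. Thus $T_L\to\infty$ uniformly in this case.

In both cases $T_L$ exceeds the term $C|\theta|^2$ in (5) once $L$ is large.

**Step 4: the rest of $G$.** The affine maps outside $B$ form a closed set on which $F_0$ is positive and tends to infinity at infinity. So for some $\delta_0>0$, the compact set $\mathcal K=\{F_0\le\delta_0\}\setminus B$ contains no affine map.

For $M\in\mathcal K$, the point $M^{-1}(\infty)$ stays bounded. Hence $q_M(y)\ge c/y^2$ for large $|y|$, uniformly in $M\in\mathcal K$. It follows that $T_L\to\infty$ uniformly on $\mathcal K$, where $F_0$ is bounded.

Outside $B\cup\mathcal K$ we have $F_0+T_L\ge\delta_0-CL^{-3}$, which is positive for large $L$. □

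**Lemma 4 (Lower bound).** *Fix $K\ge1$ and $\delta\in\,]0,1/3[$. Suppose that, under $P$, the conditional density of $\alpha_i$ given $\alpha_{<i}$ is a translate of $p_{\sigma_i}$. The translation may depend on $\alpha_{<i}$, and the numbers $\sigma_i^2\in[\sigma^2/K,\sigma^2]$ are deterministic. Put $R=\frac\Delta{12}\sum_i\sigma_i^2$.*

*There are $c,\sigma_0>0$, depending only on $K$ and $\delta$, such that for $\sigma\le\sigma_0$ every mixture $q$ of $m\le e^{(1-3\delta)R}$ AMN components satisfies*
$$\int\min(P,q)\le2e^{-cn\sigma^4}.$$

*Proof.* Take $g$ from Lemma 3. Let $y_i$ be the chart of Appendix A for $\sigma_i$, centered at the $i$-th translation. For an AMN component $Q$, let $p_i$ and $q_i$ be the conditional densities of $y_i$ under $P$ and $Q$. Each $q_i$ has the form $q_M$. Put
$$W_P=\sum_i(\log p_i+g)(y_i),\qquad W_Q=\sum_i(\log q_i+g)(y_i).$$
The Jacobians cancel, so $P/Q=e^{W_P-W_Q}$. Integrating one coordinate at a time, from the last to the first, Lemmas 2 and 3 give $\mathbb E_Qe^{-tW_Q}\le e^{Cnt^2}$.

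By Lemma 1, the $i$-th term of $W_P$ is bounded above and has bounded conditional second moment under $P$. For small $\sigma$ its conditional mean is at most
$$-(2-\delta)\frac{\Delta\sigma_i^2}{24}+O(\sigma_i^4)\le-(1-\delta)\frac{\Delta\sigma_i^2}{12}.$$
Hence $\mathbb E_Pe^{tW_P}\le e^{-t(1-\delta)R+Cnt^2}$.

Let $A=\{W_P\le-(1-2\delta)R\}$. Markov's inequality and (3) give
$$P(A^c)\le e^{-t\delta R+Cnt^2},\qquad \int_A\min(P,q)\le m^te^{-t(1-2\delta)R+Cnt^2}\le e^{-t\delta R+Cnt^2}.$$
Choose $t=\delta R/(2Cn)$, which has order $\sigma^2$. □

**Lemma 5 (Soft covering; Hayashi (2006), Cuff (2013)).** *Let $P=\int Q_\vartheta\,d\Pi(\vartheta)$. Let $\imath=\log(Q_\vartheta(\alpha)/P(\alpha))$, where $\vartheta\sim\Pi$ and $\alpha\sim Q_\vartheta$. For all $m$ and $T$, some mixture of $m$ of the $Q_\vartheta$ is within total variation distance $\Pr(\imath>T)+\frac12\sqrt{e^T/m}$ of $P$.*

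*Proof.* Average $m$ components drawn independently from $\Pi$, and split each $Q_\vartheta$ according to whether $Q_\vartheta\le e^TP$. The average of the first parts has pointwise variance at most $e^TP^2/m$. The second parts have expected mass $\Pr(\imath>T)$. □

**Lemma 6.** *Let $r$ be a function on the circle with minimum $r_*>0$ and Lipschitz constant at most $\Lambda$. Put $s_j=4^{-j}\min(1/2,\,r_*/(4\Lambda))$. Then*
$$r=\sum_{j\ge0}f_{s_j}*r_j\qquad\text{with}\quad r_j\ge0,\quad \int r_j\le2^{-j}\int r .$$

*Proof.* Put $e_0=r-r_*$ and $e_{j+1}=e_j-f_{s_j}*e_j$. Then $e_j$ is $2^j\Lambda$-Lipschitz, and $\int e_j=0$ for $j\ge1$. Since $\mathbb E|2\arctan(sZ)|\le2s$,
$$\|e_{j+1}\|_\infty\le2s_j2^j\Lambda\le2^{-j-1}r_*.$$
Take $r_0=e_0$, and $r_j=e_j+2^{-j}r_*$ for $j\ge1$. Convolution preserves constants, so the sum telescopes to $e_0+r_*=r$. □

**Lemma 7.** *For small $\sigma$, the density $p_\sigma$ is an exact mixture of univariate SISND with $\Sigma\le1/2$. The information density of this mixture is bounded above by a random variable with mean $2\gamma+O(\sigma^4)$ and second moment $O(1)$.*

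*Proof.* **Step 1: a scale mixture.** Both targets are power series in $1+\cos\alpha$ with nonnegative coefficients. For the von Mises density this is immediate. For the wrapped normal density, put $\varrho=e^{-\sigma^2/2}$. The Jacobi triple product gives
$$2\pi p_\sigma(\alpha)=\prod_{j\ge1}(1-\varrho^{2j})\big[(1-\varrho^{2j-1})^2+2\varrho^{2j-1}(1+\cos\alpha)\big].$$

Since $1+\cos\alpha=2/(1+x^2)$ for $x=\tan(\alpha/2)$, the density of $x$ is a positive combination of the functions $(1+x^2)^{-k-1}$, $k\ge0$. These are rescaled Student densities; their stereographic images appear in Minh & Farnum (2003). Each is a scale mixture of centered normal densities (Andrews & Mallows (1974)).

Thus $x=sZ$ for a random $s>0$ independent of $Z$. Equivalently, $p_\sigma=\mathbb Ef_s$. In the chart we have $y=VZ$ with $V=2s/\tilde\sigma$, and the information density is
$$\imath=\log\frac{\varphi(Z)/V}{p(y)}=\log\varphi(Z)+\log|Z|-\log|y|-\log p(y).$$
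By Lemma 1 and (1), $\mathbb E\imath^2=O(1)$ and
$$\mathbb E\imath=h(p)-h(\varphi)-\gamma\,\mathbb E[H_4(Z)\log|Z|]+O(\sigma^4)=2\gamma+O(\sigma^4).$$

**Step 2: removing the multimodal components.** Let $E=\{e^{-1/\sigma^2}\le s\le2^{-1/2}\}$. By independence of $s$ and $Z$,
$$\Pr(E^c)\le C\Pr(|x|>1)+C\Pr(|x|\le e^{-1/\sigma^2}).$$
By (4) this is at most $\sigma^8$ for small $\sigma$. Put
$$r=p_\sigma-(1-\sigma^8)\,\mathbb E[f_s\mathbf 1_E].$$
Then $\int r\le2\sigma^8$ and $r\ge\sigma^8p_\sigma\ge e^{-C/\sigma^2}$. For $s^2\le1/2$ we have $\|f_s\|_\infty\le C/s$ and $\operatorname{Lip}(f_s)\le C/s^2$. Therefore $\operatorname{Lip}(r)\le e^{C/\sigma^2}$.

Lemma 6 now represents $r$ by translates of $f_{s_j}$, with $s_j\ge4^{-j}e^{-C/\sigma^2}$. Level $j$ has weight at most $2^{1-j}\sigma^8$, and on it the information density is at most $C(\sigma^{-2}+j)$. Use this bound in place of $\imath$ on the new components. They contribute $O(\sigma^6)$ to the mean and $O(\sigma^4)$ to the second moment.

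The discarded part of the original mixture has probability at most $2\sigma^8$. By Cauchy–Schwarz, discarding it changes the mean by $O(\sigma^4)$. □

## Appendix C Proofs of the main theorems

### C.1 Proof of Theorem 1

(a) By Lemma 1, $d_H^2(p^{\otimes n},\varphi^{\otimes n})\le n\,d_H^2(p,\varphi)=O(n\sigma^4)$. The density $\varphi^{\otimes n}$ corresponds to the SISND with $\Sigma=(\tilde\sigma^2/4)I_n$, which is unimodal.

(b) The lower bound is Lemma 4 with $\sigma_i=\sigma$, since $\delta$ is arbitrary.

For the upper bound, take the $n$-fold product of the mixture in Lemma 7. Its components are SISND with diagonal covariance matrices whose entries are at most $1/2$. Put $T=(1+\delta)2\gamma n$. Chebyshev's inequality gives $\Pr(\imath>T)=O(1/(n\sigma^4))$.

Apply Lemma 5 with $m=\lceil e^{(1+2\delta)2\gamma n}\rceil$. The error tends to zero, and $2\gamma n=\Delta n\sigma^2/12$. □

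### C.2 Proof of Theorem 2

Fix a small $\delta>0$. The space $C_c^\infty$ is dense in $L^2(\varphi)$. We can therefore choose $\psi\in C_c^\infty$ that is orthogonal to all polynomials of degree at most three and satisfies
$$\mathbb E\psi(Z)^2=1,\qquad \mathbb E[\psi H_4]\ge(1-\delta)\sqrt{24}.$$

We claim that
$$\Big|\int\psi q_M\Big|\le C\,d_H^2(q_M,\varphi)\qquad\text{for all }M\in G.\tag{8}$$
Near the identity, the left side is $O(|\theta|^2)$ by (2). The three polynomials in $\dot\ell_\theta$ are linearly independent, so $\int_{-1}^1|q_\theta-\varphi|\ge c|\theta|$. Hence $d_H(q_\theta,\varphi)\ge c|\theta|$, which proves (8) near the identity.

Away from the identity, $d_H(q_M,\varphi)$ is continuous and positive, since only affine maps give Gaussian tails. It tends to $1$ at infinity, where $q_M$ concentrates on a shrinking arc of the projective line. So it is bounded below there, and (8) follows.

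Put $\xi=\gamma\,\mathbb E[\psi H_4]$, which has order $\sigma^2$. Put $t=T\sigma^2$ with $T$ constant, and $d=d_H(q_M,p)$. By Lemma 1, $d_H(q_M,\varphi)\le d+C\sigma^2$. Expanding the exponential and using (8),
$$\int q_Me^{\xi\psi}\le1+\frac{\xi^2}2+C\sigma^2d^2+C\sigma^4d+C\sigma^6,$$
where $C$ does not depend on $T$.

The weighted arithmetic-geometric mean inequality gives $p^tq_M^{1-t}\le(1-2t)q_M+2t\sqrt{pq_M}$. Moreover $\int(\sqrt{pq_M}-q_M)=-d^2$ and $\int|\sqrt{pq_M}-q_M|\le\sqrt2\,d$. Hence
$$\int p^tq_M^{1-t}e^{\xi\psi}\le1+\frac{\xi^2}2+(C-2T)\sigma^2d^2+C(1+T)\sigma^4d+C\sigma^6 .$$
Take $T=C$ and maximize over $d$. The right side is then at most $1+\xi^2/2+O(\sigma^6)$, uniformly in $M$.

Let $\Psi=\sum_i\psi(y_i)$. Integrating coordinate by coordinate, every AMN density $Q$ satisfies
$$\int P^tQ^{1-t}e^{\xi\Psi}\le e^{n\xi^2/2+O(n\sigma^6)}.$$
Under $P$, the sum $\Psi$ has mean $n\xi+O(n\sigma^4)$ and variance $O(n)$. So the set $A=\{\Psi\ge(1-\delta)n\xi\}$ has probability tending to one.

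Put $\Gamma=(1/2-2\delta)n\xi^2$. By (3), and since $t\log m=o(n\sigma^4)$,
$$P\big(A\cap\{q\ge e^{-\Gamma}P\}\big)\le e^\Gamma\int_A\min(P,q)\le e^{-\delta n\xi^2+o(n\sigma^4)}\to0 .$$
We have $\xi^2/2\ge(1-\delta)^2\,12\gamma^2$ and $12\gamma^2=\Delta^2\sigma^4/48$. Since $\delta$ is arbitrary, the first statement follows.

For the second statement take $f=f_{\tilde\sigma/2}^{\otimes n}$. If $\log n=o(\sigma^{-2})$, then (4) shows that all $|y_i|\le1/\sigma$ with probability tending to one. On that event, Lemma 1(c) and Chebyshev's inequality give
$$\log(P/f)=12\gamma^2n+O(n\sigma^6)+O_P(\sqrt n\,\sigma^2).$$
Both error terms are of smaller order than $n\sigma^4$. □

### C.3 Proof of Theorem 3

(a) Let $X\sim\mathcal N(0,S)$ and $\rho(x)=x-2\arctan(x/2)$, applied componentwise. The vector $X-\rho(X)$ has the SISND with $\Sigma=S/4$, which is unimodal for small $\sigma$.

Gaussian integration by parts gives $\mathbb E[\rho(X)^TS^{-1}X]=\sum_i\mathbb E\rho'(X_i)$. So the Kullback–Leibler divergence of the law of $X-\rho(X)$ from $\mathcal N(0,S)$ equals
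$$\sum_i\mathbb E\big[-\log(1-\rho'(X_i))-\rho'(X_i)\big]+\tfrac12\mathbb E[\rho(X)^TS^{-1}\rho(X)].$$
The first bracket is at most $X_i^4/16$, and $|\rho(x)|\le|x|^3/12$. The divergence is therefore $O(Kn\sigma^4)$. Pinsker's inequality applies, and wrapping does not increase total variation distance.

(b) Write $X=\alpha+2\pi k$ with $\alpha\in[-\pi,\pi[^n$ and $k\in\mathbb Z^n$. Let $\mathcal Z=\{k:\|k\|_1\le n\sigma^6\}$. Since $\mathbb E|k_i|\le Ce^{-c/\sigma^2}$, Markov's inequality gives $\Pr(k\notin\mathcal Z)\to0$. With $\beta=\sigma^6$,
$$|\mathcal Z|\le\beta^{-\beta n}\sum_{k\in\mathbb Z^n}\beta^{\|k\|_1}=\beta^{-\beta n}\Big(\frac{1+\beta}{1-\beta}\Big)^n=e^{o(n\sigma^4)}.$$

Let $\sigma_i^2$ be the conditional variance of $X_i$ given $X_{<i}$. These numbers lie in $[\sigma^2/K,\sigma^2]$ and their product is $\det S$. Hence $\sum_i\sigma_i^2\ge n(\det S)^{1/n}$.

For fixed $k$, factor the normal density at $\alpha+2\pi k$ into its univariate conditional densities. Bound each factor by its wrapped version. The resulting product is a probability density $P_k$ of the form required in Lemma 4, with $\Delta=2$.

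If $\log m\le(1-3\delta)\sum_i\sigma_i^2/6$, it follows that
$$\int\min(P,q)\le\Pr(k\notin\mathcal Z)+\sum_{k\in\mathcal Z}\int\min(P_k,q)\le o(1)+2|\mathcal Z|e^{-cn\sigma^4}\to0 .$$
Since $\delta$ is arbitrary, the claim follows. □

### C.4 Proof of Theorem 4

The derivative of $D$ with respect to $\log s$ is
$$-1+2\,\mathbb E\frac{s^2Z^2}{1+s^2Z^2}.$$
It increases from $-1$ to $1$, and by Jensen's inequality it is negative for $s\le1$. Thus $D$ attains its minimum at some $s>1$. Its minimum over $s^2\le1/2$ is the strictly larger value $D(2^{-1/2})$. Let $D_*$ be the minimum relevant to the class of components considered.

**Lower bound.** Each conditional law of a SISND is a rotation of the law of $2\arctan(a+sZ)$, with $s^2\le\lambda_{\max}(\Sigma)$. Its divergence from the uniform law is
$$\tfrac12\log\frac\pi{2e}-\log s+\mathbb E\log(1+(a+sZ)^2)\ge D(s)\ge D_*.$$
The first inequality holds because $|a+sZ|$ is stochastically larger than $|sZ|$.

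In the chart $\tan(\alpha/2)$ the uniform law is $\nu$. Apply Lemma 2 with $g=-\log\nu$ to each conditional law. For every component $Q$ this gives
$$\int P^tQ^{1-t}\le e^{-tnD_*+Cnt^2}.$$
If $\log m\le n(D_*-\delta)$, then (3) with a small fixed $t$ shows that $\int\min(P,q)\to0$.

**Upper bound.** Take $s$ with $D(s)=D_*$. Averaging $f_{s^2I_n,\mu}$ over uniform $\mu$ gives $P$. The information density is a sum of $n$ independent, identically distributed terms of mean $D_*$. The law of large numbers and Lemma 5 show that $\lceil e^{n(D_*+\delta)}\rceil$ components suffice for large $n$. □
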